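# Zeroth-Order Distributed Resource Allocation: The Optimal Superlinear Rate for Smooth Strongly Convex Costs at Almost Every Demand

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how fast a resource allocation problem can be solved from exact cost values when the local costs on $\mathbb R^p$ are only assumed to be strongly convex with Lipschitz gradients. Linear convergence is the worst-case limit for this class. It is shown that, for any fixed costs, this limit binds only on a null set of demands. A randomized algorithm is designed for strongly connected directed graphs, using network-wide exchanges between measurements. All its dispatches, including the probing ones, are feasible. For the problem with only a balance constraint and for almost every demand, its distance to the optimum after $k$ measurement rounds is almost surely at most $k^{-(1-o(1))k/(2p+2)}$. Conversely, for every algorithm there are costs on which this exponent is not exceeded at almost every demand. The optimal number of rounds for accuracy $\epsilon$ is therefore $(2p+2+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$, for any number of generators and any condition number larger than one. The upper bound extends to strictly feasible linear inequality constraints for almost every right-hand side.

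## I. INTRODUCTION

Distributed resource allocation (DRA) asks a group of generators to meet a demand at the least total cost. Since intermediate allocations may be applied to the grid, supply should equal demand throughout the computation. Gradient methods with this property go back to [1], [2], and optimal linear rates under coupled constraints were obtained in [3].

Often a generator can measure its cost but not the gradient. For this situation, Luan, Wen and Zheng [4] combined a $(p+1)$-point gradient estimator with a balance-preserving update and a momentum term. They derived a linear rate from smoothness and strong convexity. This raises the question of how fast zeroth-order DRA can be under those two assumptions.

Worst-case theory suggests that only the linear rate constant can be improved [5]. For exact values, Dorn et al. [6] proved that smooth strongly convex minimization on $\mathbb R^p$ needs $\Omega(p\ln(1/\epsilon))$ queries for any fixed condition number above one, even with randomization. Known superlinear guarantees need more structure. The quasi-Newton rates $(C/k)^{k/2}$ in [7], [8] use Lipschitz-type conditions on the Hessian, [9] uses semismoothness, and [10] uses higher derivatives of max-type functions. The average-case results in [11] concern random smooth functions.

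However, a worst-case instance is hard at one carefully placed optimum, whereas the same generators must serve a continuum of demands. Convex problems are known to be qualitatively well behaved under almost every linear perturbation [12], but this gives no rate. It is thus natural to keep the costs arbitrary and to ask for the optimal rate at almost every demand.

This question is answered here, including the leading constant. First, an always-feasible algorithm is shown to reach distance $\epsilon$ from the optimum within
$$(2p+2+o(1))\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)} \tag{1}$$
rounds of exact measurements at almost every demand, with no continuity of the Hessians. Directed graphs and multiple constraints, named as future work in [4], are covered through network-wide exchanges and for almost every right-hand side. Next, for the balance-constrained problem with a slightly randomized demand, a non-asymptotic bound is given in the spirit of smoothed analysis [13]. The condition number enters it only through an additive polynomial. Finally, (1) is proved optimal for the balance-constrained problem, even among centralized algorithms that may violate the balance.

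The upper bound rests on Dorronsoro's principle [14] that the deviations of a Lipschitz map from linearity are square-summable over scales. The lower bound adapts the nested perturbations of [5], [6] so that they obstruct almost all demands at once.

Section II gives the tools and the model. Section III contains the algorithm and its analysis. Section IV constructs the lower-bound example, and Section V concludes.

*Notation.* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The coordinate vectors are $\mathbf e_l$, and $\ln^+=\max\{\ln,0\}$. The vector $\xi$ is uniformly distributed on the unit ball of $\mathbb R^p$. The volume $|Q|$ and the terms "null" and "almost every" refer to Lebesgue measure. Cubes and boxes are axis-parallel. The letter $c$ denotes absolute constants.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Preliminaries

The $N\ge2$ generators communicate over a directed graph $\mathcal G$.

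*Assumption 1:* $\mathcal G$ is strongly connected, with diameter $\Delta$.

For $h:\mathbb R^p\to\mathbb R$ and $\delta\neq0$, let $\widehat\nabla_\delta h(x)=\delta^{-1}\sum_{l=1}^p(h(x+\delta\mathbf e_l)-h(x))\mathbf e_l$.

*Lemma 1 ([15]):* If $h$ is $l_2$-smooth, that is, $\nabla h$ is $l_2$-Lipschitz, then $\|\widehat\nabla_\delta h(x)-\nabla h(x)\|\le\sqrt p\,l_2|\delta|/2$.

The next lemma is the dyadic John–Nirenberg inequality [16]. Halving one side at a time, as in [17], makes its constant independent of $p$.

*Lemma 2:* Bisect a cube $Q$ repeatedly, taking the coordinate directions in cyclic order. Let $U$ be integrable, and let $U_P$ denote its mean over $P$. If $|P|^{-1}\int_P|U-U_P|\le M$ for $P=Q$ and for all resulting boxes $P$, then $|Q|^{-1}\int_Q e^{|U-U_Q|/(cM)}\le2$.

Let $h$ be $l_2$-smooth, so that $\nabla^2h$ exists almost everywhere. Let $H_R(x)$ be the mean of $\nabla^2h$ over $x+[-R/2,R/2]^p$. For $0<r\le R$, define
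$$\beta_h(x;r,R)=\frac{\mathbb E\,\|\nabla h(x+r\xi)-\nabla h(x)-rH_R(x)\xi\|^2}{l_2^2r^2}. \tag{2}$$
This is the error of using curvature from scale $R$ at scale $r$. The following variant of the estimate in [14] is needed.

*Lemma 3:* Let $0<R_{t+1}\le R_t/2$ for $t\geq 1$. Let $\omega_t$ be a convex combination of functions $\beta_h(\cdot\,;r,R_t)$ with $r\in[R_{t+1},R_t]$, and put $U=\sum_t\omega_t$. Then every cube $Q$ of side at least $pR_1$ satisfies
$$\frac1{|Q|}\int_Q e^{U/(cp^5)}\le3 .$$
In particular, $U<\infty$ almost everywhere.

*Proof:* Normalize $l_2=1$. First replace $\nabla h$ by a compactly supported Lipschitz map $G$, and $\nabla^2h$ by its Jacobian $\nabla G$. For fixed $\xi$, the vector in (2), divided by $r$, is obtained from $G$ by the Fourier multiplier
$$M(\zeta)=\frac{e^{\mathrm ir\zeta^T\xi}-1}{r}-\mathrm i\zeta^T\xi\,\phi(R\zeta),\qquad \phi(v)=\prod_{l=1}^p\frac{\sin(v_l/2)}{v_l/2}.$$
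Since $|1-\phi(v)|\le\|v\|/2$ and $|\phi(v)|\le\min\{1,2\sqrt p/\|v\|\}$, every multiplier occurring in $\omega_t$ obeys
$$|M(\zeta)|\le\min\{R_t\|\zeta\|^2,\ 2\|\zeta\|,\ 4\sqrt p/R_{t+1}\}.$$
Use the first bound when $R_t\|\zeta\|\le1$, the third when $R_{t+1}\|\zeta\|\ge1$, and the second for the at most one remaining $t$. The squares then sum to at most $27p\|\zeta\|^2$. Plancherel's theorem gives
$$\sum_t\int\omega_t\le27p\int\|\nabla G\|_F^2. \tag{3}$$

Now return to $h$. Let $P$ be a box with center $x_P$ and all sides in $[\ell,2\ell]$. Take
$$G=\chi\cdot(\nabla h-\nabla h(x_P)),\qquad \chi(x)=\min\{1,(2-p\operatorname{dist}_\infty(x,P)/\ell)_+\}.$$
This map is $4p^{3/2}$-Lipschitz, and its support has volume at most $e^4|P|$. On $P$, it produces the same $\omega_t$ as $\nabla h$ whenever $R_t\le\ell/p$. By (3), the sum of these terms has mean $O(p^5)$ over $P$.

Next, $H_R$ is $2\sqrt p/R$-Lipschitz. Hence $\omega_t$ is $16\sqrt p/R_{t+1}$-Lipschitz, and also $0\le\omega_t\le4$. The terms with $R_{t+1}\ge\ell$ therefore oscillate on $P$ by at most $64p$ in total. At most $2+\log_2p$ terms remain. Thus the mean oscillation of $U$ on every such box is $O(p^5)$. Moreover, $U_Q=O(p^5)$, because every term satisfies $R_t\le\ell/p$ when $\ell$ is the side of $Q$. Lemma 2 finishes the proof. ■

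### B. Problem Formulation

Generator $i$ chooses $x_i\in\mathbb R^p$, for example its outputs in $p$ periods. With $\boldsymbol x=(x_1,\dots,x_N)$, the problem is
$$\min_{\boldsymbol x\in\mathcal X} f(\boldsymbol x)=\sum_{i=1}^Nf_i(x_i),\qquad \mathcal X=\Big\{\boldsymbol x:\ \sum_{i=1}^Nx_i=D,\ \ A\boldsymbol x\le b\Big\}. \tag{4}$$
It is called *balance-constrained* when the inequalities are absent. The model of [4] is balance-constrained with $p=1$, and there $f_i$ is a weighted sum of quadratic economic and environmental costs. Here no parametric form is assumed.

*Assumption 2:* Each $f_i:\mathbb R^p\to\mathbb R$ is $l_1$-strongly convex and $l_2$-smooth, where $0<l_1\le l_2$ are known. Write $\kappa=l_2/l_1$.

*Assumption 3:* The generators share a random seed. They know $\mathcal X$ and a point $\bar{\boldsymbol x}\in\mathcal X$ with $A\bar{\boldsymbol x}<b$.

In *round* $k$, a vector $\boldsymbol x(k)$ is dispatched and generator $i$ observes the exact value $f_i(x_i(k))$. Every probe counts as a round. The error is $\|\boldsymbol x(k)-\boldsymbol x^*\|$, where $\boldsymbol x^*$ solves (4).

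## III. MAIN RESULTS

### A. Distributed Optimization Algorithm Design

Choose scalars $s_i$ with $\sum_is_i=0$ and $\sigma\le|s_i|\le2\sigma$. Pairs $(\sigma,-\sigma)$ and at most one triple $(2\sigma,-\sigma,-\sigma)$ suffice. Take $\sigma>0$ such that $\bar{\boldsymbol x}+(s_1u,\dots,s_Nu)\in\mathcal X$ for all $\|u\|\le2$. Define
$$Y(\boldsymbol z,r,u)=(1-r)\boldsymbol z+r\big(\bar{\boldsymbol x}+(s_1u,\dots,s_Nu)\big).$$

To estimate $\nabla f(\boldsymbol y)$ at $\boldsymbol y\in\mathcal X$ with tolerance $\nu$, put $\delta=\min\{1,\nu/(\|\bar{\boldsymbol x}-\boldsymbol y\|+2\sigma\sqrt{Np})\}$. Dispatch $Y(\boldsymbol y,\delta,0)$ and $Y(\boldsymbol y,\delta,\mathbf e_l)$ for $l=1,\dots,p$. Generator $i$ forms the difference quotient $g_i(\boldsymbol y)$ with step $\delta s_i$. These $p+1$ dispatches lie within $\nu$ of $\boldsymbol y$, and Lemma 1 gives
$$\|\boldsymbol g(\boldsymbol y)-\nabla f(\boldsymbol y)\|\le l_2\nu. \tag{5}$$

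The algorithm runs in epochs $t=1,2,\dots$. Let $L_t=\ln(t+2)$. The epoch length is $m_t=\lceil L_t\rceil$ in Theorem 1 and $m_t=\lceil t^{1/4}\rceil$ in Theorem 2. Set $R_1=1$ and
$$\rho_t=\min\Big\{\frac12,\ m_t\sqrt{L_t/t}\Big\},\qquad R_{t+1}=\rho_t^{m_t}R_t,\qquad \nu_t=\frac{R_{t+1}}{12\kappa^2t}.$$
Initially $\boldsymbol z=\bar{\boldsymbol x}$. Epoch $t$ uses tolerance $\nu_t$ and has three steps.

*Step 1 (safeguard).* Let $\boldsymbol z^+$ be the projection of $\boldsymbol z-\boldsymbol g(\boldsymbol z)/l_2$ onto $\mathcal X$. If $\|\boldsymbol z^+-\boldsymbol z\|>R_t/(2\kappa)$, replace $\boldsymbol z$ by $\boldsymbol z^+$ and repeat. Otherwise set $\boldsymbol z^0=\boldsymbol z$.

*Step 2 (curvature).* Draw $\xi$. Put $\boldsymbol v^0=Y(\boldsymbol z^0,R_t,\xi)$ and $\boldsymbol v^l=Y(\boldsymbol z^0,R_t,\xi+\mathbf e_l/p)$. Generator $i$ forms the matrix with columns
$$\frac{p}{R_ts_i}\big(g_i(\boldsymbol v^l)-g_i(\boldsymbol v^0)\big),\qquad l=1,\dots,p.$$
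Let $B_i$ be its Frobenius projection onto the symmetric matrices with spectrum in $[l_1,l_2]$, and let $B=\operatorname{diag}(B_1,\dots,B_N)$.

*Step 3 (perturbed Newton steps).* Write $r_j=\rho_t^jR_t$. For $j=0,\dots,m_t-1$, draw a fresh $\xi$ and set
$$\boldsymbol y^j=Y(\boldsymbol z^j,r_j,\xi),\qquad \boldsymbol z^{j+1}=\arg\min_{\boldsymbol x\in\mathcal X}\Big\{\boldsymbol g(\boldsymbol y^j)^T\boldsymbol x+\tfrac12(\boldsymbol x-\boldsymbol y^j)^TB(\boldsymbol x-\boldsymbol y^j)\Big\}. \tag{6}$$
The next epoch starts from $\boldsymbol z=\boldsymbol z^{m_t}$.

*Proposition 1:* Every dispatch belongs to $\mathcal X$.

*Proof:* The projection and the minimizer in (6) lie in $\mathcal X$. Every use of $Y$ has its first argument in $\mathcal X$, $r\le1$ and $\|u\|\le2$. It is therefore a convex combination of two feasible points. ■

*Remark 1:* After each gradient estimate, the generators flood the vectors $g_i$ in $\Delta$ communication steps and then perform the same update. This is more than the neighbor exchanges of [4]. Counting these steps as well multiplies the time by $1+\Delta/(p+1)$, which preserves superlinear convergence. In the balance-constrained case, (6) only requires two network-wide sums:
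$$z_i^{j+1}=y_i^j-B_i^{-1}(g_i-\lambda),\qquad \lambda=\Big(\sum_nB_n^{-1}\Big)^{-1}\sum_nB_n^{-1}g_n .$$
Reusing one curvature matrix for several steps is Shamanskii's idea [18]. The random perturbation allows the averaged quantity (2) to control the error at the points actually measured.

### B. Convergence Analysis

*Theorem 1:* Suppose that Assumptions 1–3 hold and $m_t=\lceil L_t\rceil$. Then $\boldsymbol x(k)$ converges to $\boldsymbol x^*$ at least linearly. Moreover, there are null sets $Z_i\subset\mathbb R^p$, each depending only on $f_i$, with the following property. If $x_i^*\notin Z_i$ for all $i$, then almost surely there is $M<\infty$ such that
$$\|\boldsymbol x(k)-\boldsymbol x^*\|\le\Big(\frac{M\ln^4k}{k}\Big)^{k/(2p+2)}\qquad\text{for all }k\ge2. \tag{7}$$

*Proof:* Fix $\Gamma\ge1+\|\bar{\boldsymbol x}-\boldsymbol x^*\|$, and put
$$a_i=\lceil(1+1/p)|s_i|+\Gamma\rceil,\qquad\Lambda=\max_i(a_i/|s_i|)^p.$$
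Below, $C\ge2$ denotes quantities bounded by fixed polynomials in $N,p,\kappa,\Gamma,\sigma,1/\sigma,\Lambda$. Everything up to (14) holds for both choices of $m_t$.

*1) Deterministic estimates.* The exact projected gradient map is a $(1-1/\kappa)$-contraction with fixed point $\boldsymbol x^*$. By (5), Step 1 evaluates it with error at most $\nu_t$. With $d=\|\boldsymbol z-\boldsymbol x^*\|$, this gives
$$d/\kappa-\nu_t\le\|\boldsymbol z^+-\boldsymbol z\|\le2d+\nu_t.$$
After $n$ repetitions from initial distance $d_0$, we have $d\le(1-1/\kappa)^nd_0+\kappa\nu_t$. Hence Step 1 uses at most $2+\kappa\ln^+(8\kappa d_0/R_t)$ gradient estimates. Its dispatches stay within $d_0+R_t$ of $\boldsymbol x^*$, and it ends with $\|\boldsymbol z^0-\boldsymbol x^*\|\le R_t$.

For Step 3, define the residual
$$\boldsymbol E^j=\boldsymbol g(\boldsymbol y^j)-\nabla f(\boldsymbol x^*)-B(\boldsymbol y^j-\boldsymbol x^*).$$
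Testing the optimality condition of (6) at $\boldsymbol x^*$ gives
$$l_1\|\boldsymbol z^{j+1}-\boldsymbol x^*\|^2+\nabla f(\boldsymbol x^*)^T(\boldsymbol z^{j+1}-\boldsymbol x^*)\le(\boldsymbol E^j)^T(\boldsymbol x^*-\boldsymbol z^{j+1}). \tag{8}$$
The second term is nonnegative, so
$$\|\boldsymbol z^{j+1}-\boldsymbol x^*\|\le\|\boldsymbol E^j\|/l_1. \tag{9}$$
Also, $\|\boldsymbol E^j\|\le l_2(\nu_t+2\|\boldsymbol y^j-\boldsymbol x^*\|)$ and $\|\boldsymbol y^j-\boldsymbol x^*\|\le\|\boldsymbol z^j-\boldsymbol x^*\|+CR_t$. By induction, all points of Steps 2 and 3 lie within $C^{m_t}R_t$ of $\boldsymbol x^*$. Consequently, every round $k$ of epoch $T+1$ satisfies
$$\|\boldsymbol x(k)-\boldsymbol x^*\|\le C^{m_{T+1}}R_T. \tag{10}$$

Let $F_t$ be the event that epoch $t$ *fails*, meaning that $\|\boldsymbol z^j-\boldsymbol x^*\|>r_j$ for some $j\le m_t$. Without failure, the next Step 1 takes at most $C$ rounds. After a failure, it takes at most $Cm_tL_t$ rounds, since $d_0/R_{t+1}\le(C/\rho_t)^{m_t}$ and $\ln(1/\rho_t)\le L_t$. Step 2 takes $(p+1)^2$ rounds. Thus the number $k_T$ of rounds in the first $T$ epochs obeys
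$$0\le k_T-(p+1)\sum_{t\le T}m_t\le CT+C\sum_{t<T}m_tL_t\mathbf 1_{F_t}. \tag{11}$$

*2) Probability of failure.* Condition on the history through Step 1 of epoch $t$. Let $H_i$ be the matrix $H_{a_iR_t}(x_i^*)$ for $f_i$. It is symmetric with spectrum in $[l_1,l_2]$. Put
$$\varphi_i(y)=\nabla f_i(y)-\nabla f_i(x_i^*)-H_i(y-x_i^*),\qquad \beta_{ij}=\beta_{f_i}(x_i^*;a_ir_j,a_iR_t).$$

Suppose that $\|\boldsymbol z-\boldsymbol x^*\|\le r_j$ and $\|u\|\le1/p$. The $i$th block $y_i$ of $Y(\boldsymbol z,r_j,\xi+u)$ is uniform on a ball of radius $|s_i|r_j$. That ball lies inside the ball of radius $a_ir_j$ about $x_i^*$. Comparing volumes gives
$$\mathbb E\|\varphi_i(y_i)\|^2\le\Lambda\, l_2^2a_i^2r_j^2\beta_{ij}. \tag{12}$$

The $l$th column formed in Step 2 differs from $H_i\mathbf e_l$ by $p(\varphi_i(v_i^l)-\varphi_i(v_i^0))/(R_ts_i)$, plus an error of norm at most $2pl_2\nu_t/(R_t\sigma)$. The projection does not increase the Frobenius distance to $H_i$. By (12),
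$$\mathbb E\|B_i-H_i\|_F^2\le Cl_2^2(\beta_{i0}+t^{-2}).$$

Let $\mathcal A_j$ be the event $\|\boldsymbol z^j-\boldsymbol x^*\|\le r_j$. It is determined before the perturbation in $\boldsymbol y^j$ is drawn. Up to the error (5), the $i$th block of $\boldsymbol E^j$ equals $\varphi_i(y_i^j)+(H_i-B_i)(y_i^j-x_i^*)$. On $\mathcal A_j$ we have $\|y_i^j-x_i^*\|\le a_ir_j$. Since $\nu_t\le r_j/t$, it follows from (9) and (12) that
$$\mathbb E\big[\|\boldsymbol z^{j+1}-\boldsymbol x^*\|^2\mathbf 1_{\mathcal A_j}\big]\le Cr_j^2\Big(t^{-2}+\sum_i(\beta_{ij}+\beta_{i0})\Big).$$
The event $\mathcal A_0$ always holds, so $F_t\subset\bigcup_{j<m_t}(\mathcal A_j\setminus\mathcal A_{j+1})$. Markov's inequality yields
$$\Pr(F_t)\le\frac{Cm_t}{\rho_t^2}\Big(t^{-2}+\sum_i\omega_{it}(x_i^*)\Big),\qquad \omega_{it}(x_i^*)=\frac1{2m_t}\sum_{j<m_t}(\beta_{ij}+\beta_{i0}). \tag{13}$$

*3) Summation over scales.* Lemma 3 applies to $U_i=\sum_t\omega_{it}$ with the radii $a_iR_t$. Put $W=\sum_tt^{-1}m_tL_t\mathbf 1_{F_t}$. Since $m_t^2L_t/\rho_t^2\le ct$, inequalities (11) and (13) give
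$$\mathbb EW\le C\Big(1+\sum_iU_i(x_i^*)\Big),\qquad k_T\le(p+1)\sum_{t\le T}m_t+C(1+W)T. \tag{14}$$
Let $Z_i$ be the union of the sets $\{U_i=\infty\}$ over all positive integer values of $a_i$. It is null by Lemma 3. If $x_i^*\notin Z_i$ for all $i$, then $W<\infty$ almost surely.

For $m_t=\lceil L_t\rceil$, we have $\ln(1/\rho_t)=\frac12\ln t-\frac32\ln\ln t+O(1)$. Summing gives
$$\ln(1/R_T)=\tfrac12T\ln T\,\big(\ln T-3\ln\ln T+O(1)\big).$$
Let round $k$ belong to epoch $T+1$. By (11), $k=O(T\ln^2T)$ in every case, so (10) gives linear convergence. If $W<\infty$, then $k=(p+1)T\ln T+O(T)$, and hence
$$\ln(1/R_T)=\frac{k}{2p+2}\big(\ln k-4\ln\ln k+O(1)\big).$$
Together with (10), this proves (7). ■

*Corollary 1:* Under the assumptions of Theorem 1, fix the costs. Then (7) holds almost surely in each of the following cases:

1. the problem is balance-constrained, for almost every $D$;
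2. $A$ is any fixed matrix, for almost every strictly feasible pair $(D,b)$;
3. $p=1$ and the inequalities are fixed limits $x_i^{\min}\le x_i\le x_i^{\max}$, for almost every strictly feasible $D$.

*Proof:* Let $S$ be the set of active inequalities. For some multipliers $(\lambda,\mu)\in\mathbb R^{p+|S|}$,
$$\boldsymbol x^*=(\nabla f)^{-1}\big((\lambda,\dots,\lambda)-A_S^T\mu\big),\qquad (D,b_S)=\Big(\sum_ix_i^*,\ A_S\boldsymbol x^*\Big).$$
These formulas define a Lipschitz map $(\lambda,\mu)\mapsto(D,b_S)$ between spaces of equal dimension, so it maps null sets to null sets. For fixed $\mu$, the condition $x_i^*\in Z_i$ confines $\lambda$ to a translate of the null set $\nabla f_i(Z_i)$. Fubini's theorem and a finite union over $i$ and $S$ prove cases 1 and 2.

In case 3, $x_i^*$ is the projection of $(f_i')^{-1}(\lambda)$ onto its interval, so $D$ is a Lipschitz function of $\lambda$. Thus, for almost every $D$, the price $\lambda$ avoids all the null sets $f_i'(Z_i\cup\{x_i^{\min},x_i^{\max}\})$. Let $J$ be the set of generators at a limit. Then $x_i^*\notin Z_i$ for $i\notin J$, and $|f_i'(x_i^*)-\lambda|\ge\gamma$ for $i\in J$ and some $\gamma>0$.

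The second term in (8) is now at least $\gamma\sum_{i\in J}|z_i^{j+1}-x_i^*|$. From some deterministic epoch on, $\|\boldsymbol E^j\|\le\gamma$. The blocks in $J$ can then be deleted from $\boldsymbol E^j$ in (9), and hence from the sum in (13). Again $W<\infty$ almost surely. ■

The next result is uniform over the costs. Its normalization of the initial distance amounts to a choice of units.

*Theorem 2:* Suppose that Assumptions 1–3 hold and that the problem is balance-constrained. Let $D$ be uniform on any cube of side $\tau\le1$, independently of the seed, and assume that always $\|\bar{\boldsymbol x}-\boldsymbol x^*\|\le1$. Take $\sigma=p$ and $m_t=\lceil t^{1/4}\rceil$. For $\epsilon\le1/16$, the expected number of rounds needed to certify a feasible point within $\epsilon$ of $\boldsymbol x^*$ is at most
$$cp\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}+\operatorname{poly}\big(N,p,\kappa,\ln(1/\tau)\big).$$

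*Proof:* Take $\Gamma=2$, so that $\Lambda\le(1+4/p)^p\le e^4$. The identity $D=\sum_n(\nabla f_n)^{-1}(\nabla f_i(x_i^*))$ expresses $D$ as an $N\kappa$-Lipschitz function of $x_i^*$. Hence $x_i^*$ has density at most $(N\kappa/\tau)^p$.

The map $\sum_n(\nabla f_n)^{-1}$ is $N/l_2$-strongly monotone, so $x_i^*$ is $\kappa$-Lipschitz in $D$. It therefore lies in a fixed cube of side $\ell=2\kappa\sqrt p+pa_i$. Jensen's inequality and Lemma 3 give
$$\mathbb E\,U_i(x_i^*)\le cp^5\ln\big(3(N\kappa\ell/\tau)^p\big).$$
By (14), $\mathbb Ek_T\le cpT^{5/4}+C'T$, where $C'$ is polynomial in $N,p,\kappa,\ln(1/\tau)$. Moreover, $C'T\le T^{5/4}+(C')^5$.

Step 1 of epoch $T$ certifies distance $R_T$, and $\ln(1/R_T)=\Theta(T^{5/4}\ln T)$ with absolute constants. The first $T$ with $R_T\le\epsilon$ thus satisfies $T^{5/4}\le c\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. ■

*Remark 2:* Inverting (7) gives (1). In the balance-constrained case, the cost gap lies between $l_1/2$ and $l_2/2$ times the squared error. For scalar generators it therefore decays at least as fast as $k^{-(1-o(1))k/2}$. These are high-accuracy statements, and they rely on exact measurements.

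## IV. A LOWER-BOUND EXAMPLE

In this section, an algorithm is any measurable rule that chooses $\boldsymbol x(k)\in\mathbb R^{Np}$ from $D$, a random seed and all earlier measurements. It may be centralized and may violate the balance.

*Theorem 3:* Let $N\ge2$, $p\ge1$ and $0<l_1<l_2$. For every algorithm for the balance-constrained problem, there are costs satisfying Assumption 2 such that, for almost every $D$, almost surely
$$\|\boldsymbol x(k)-\boldsymbol x^*\|\ge k^{-(1+o(1))k/(2p+2)}.$$

*Proof:* A random cost is constructed with independent perturbations at all locations and scales. Here $C$ denotes constants depending only on $N,p,l_1,l_2$.

*1) Construction.* Put
$$\eta_j=\frac1{8\ln^2(j+2)},\qquad\alpha_j=\frac{\eta_j^3}{\sqrt j},\qquad\ell_1=1,\qquad\ell_{j+1}=\frac{\ell_j}{\lceil\sqrt j\,\eta_j^{-5}\rceil}.$$
Then $\sum_j\eta_j/j<\infty$ and $\ell_n=n^{-(1+o(1))n/2}$.

Tile $\mathbb R^p$ by nested grids of half-open cubes, with side $\ell_j$ at level $j$. Let $Q_j(x)$ be the level-$j$ cube containing $x$, and let $c_j(x)$ be its center. Define the local coordinate $u=(x-c_j(x))/\ell_j$ and the depth $d_j(x)=\frac12-\|u\|_\infty$.

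Let $h_j=\eta_j/(2p+2)$. For $l=0,\dots,p$, the $l$th *shell* of a cube consists of its points with depth in $[(2l+1)h_j,(2l+2)h_j]$. Choose a smooth cutoff $\chi_{jl}(u)\in[0,1]$ that equals $0$ at smaller depths and $1$ at larger depths. Products of one-dimensional cutoffs achieve this with derivatives of order $n\le3$ bounded by $C\eta_j^{-n}$.

Independently for each cube $Q$, draw $\theta_Q=(\theta_Q^0,\dots,\theta_Q^p)$ uniformly from the unit ball of $(\mathbb R^{p+1})^{p+1}$. Define
$$\psi_j(x)=\alpha_j\ell_j^2\sum_{l=0}^p\chi_{jl}(u)\,\big\langle\theta^l_{Q_j(x)},(1,u)\big\rangle .$$
This function is smooth and vanishes near the faces of the level-$j$ cubes. It satisfies
$$|\psi_j|\le C\ell_j^2,\quad\|\nabla\psi_j\|\le C\eta_j^2\ell_j,\quad\|\nabla^2\psi_j\|\le C\eta_j/\sqrt j,\quad\|\nabla^3\psi_j\|\le C/\ell_j. \tag{15}$$

The Hessian bounds are not summable, so the perturbations must be damped. Put $S_0=0$, $S_j=\sum_{n\le j}\nabla^2\psi_n$, and
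$$w_j(x)=\Big(1+\max_{n\le j}\|S_{n-1}(c_n(x))\|\Big)^{-2},\qquad\Psi_n=\sum_{j\le n}w_j\psi_j.$$
The weight $w_j$ is constant on level-$j$ cubes and nonincreasing in $j$. In particular, $\Psi_n$ is smooth. By (15),
$$\|S_j(x)-S_{j-1}(c_j(x))\|\le C+C\ell_j\sum_{n<j}\ell_n^{-1}\le C. \tag{16}$$
Hence $\|S_j\|\le Cw_j^{-1/2}$. Summation by parts gives a constant $C_0$ such that
$$\|\nabla^2\Psi_n\|=\Big\|w_nS_n+\sum_{j<n}(w_j-w_{j+1})S_j\Big\|\le C+C\int_0^1w^{-1/2}dw\le C_0 .$$
Thus $\Psi_n$ converges in $C^1$ to a $C_0$-smooth function $\Psi$, with
$$\|\nabla\Psi-\nabla\Psi_{j-1}\|\le C\eta_j^2\ell_j. \tag{17}$$

Let $\bar l=(l_1+l_2)/2$ and $\gamma=(l_2-l_1)/(2C_0)$. The costs
$$f_1(x)=\tfrac{\bar l}2\|x\|^2+\gamma\Psi(x),\qquad f_i(x)=\tfrac{\bar l}2\|x\|^2\quad(i\ge2)$$
satisfy Assumption 2. The optimal block $x_1^*$ is the zero of
$$G(x)=\nabla f_1(x)+\frac{\bar l}{N-1}(x-D).$$
Define $G_j$ in the same way with $\Psi_j$ in place of $\Psi$. All these maps are $l_1$-strongly monotone and $C$-Lipschitz.

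*2) Typical demands.* Call $x$ *typical* if $\inf_jw_j(x)>0$ and the set $\{j:d_j(x)<2\eta_j\}$ has density zero.

For fixed $x$, the matrices $\nabla^2\psi_j(x)$ are independent and centered, with summable variances by (15). Hence $S_j(x)$ converges almost surely, and (16) gives $\inf_jw_j(x)>0$.

The set $\{d_j<2\eta_j\}$ occupies a fraction at most $4p\eta_j$ of each level-one cube. Therefore $\sum_jj^{-1}\mathbf 1\{d_j(x)<2\eta_j\}<\infty$ for almost every $x$, which implies density zero by Kronecker's lemma.

By Fubini's theorem, almost surely almost every $x$ is typical. The equation $G(x_1^*)=0$ makes $D$ a Lipschitz function of $x_1^*$. So, almost surely, $x_1^*$ is typical for almost every $D$.

*3) Information at one level.* Fix $D$ and the seed, and call the points $x_1(k)$ *queries*. Let $\widehat Q_j$ be the level-$j$ cube containing the zero of $G_{j-1}$. This cube and its weight depend only on the levels before $j$. By (17), there is a constant $C_1$ such that
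$$\|G_j(y)\|\le C_1\ell_{j+1}\qquad\text{for all }y\in Q_{j+1}(x_1^*). \tag{18}$$
Let $\mathcal E_j$ be the event that $w_j\ge\eta_j$ on $\widehat Q_j$ and that one of the first $p+1$ queries $y$ in $\widehat Q_j$ satisfies
$$d_j(y)\ge\eta_j,\qquad\|G_j(y)\|\le C_1\ell_{j+1}. \tag{19}$$
We claim that $\Pr(\mathcal E_j)\le C\eta_j$ for large $j$.

Condition on all the random vectors except $\theta=\theta_{\widehat Q_j}$, which remains uniform, and assume that $w_j\ge\eta_j$ on $\widehat Q_j$. Values of $f_1$ outside $\widehat Q_j$ do not depend on $\theta$. At $y\in\widehat Q_j$, the value depends on $\theta$ in two ways. The term $\psi_j(y)$ involves the numbers $\langle\theta^l,(1,u)\rangle$, $l=0,\dots,p$. The later weights involve $\nabla^2\psi_j$ on $Q_{j+1}(y)$.

For large $j$, the cube $Q_{j+1}(y)$ meets at most one shell, since $\ell_{j+1}/\ell_j<h_j$. The $l$th summand of $\psi_j$ has zero Hessian off its shell. So the later weights involve at most one block $\theta^l$. Reveal that entire block and the $p+1$ numbers above. These linear observations of $\theta$ determine the measured value.

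Consider the $n$th query $y$ in $\widehat Q_j$, where $n\le p+1$. It is determined by the observations from at most $p$ earlier queries in that cube. Some block $l$ has not been revealed in the second way, and it has undergone at most $p$ observations $\langle\theta^l,(1,u)\rangle$. Choose a unit vector $v=(v_0,v')\in\mathbb R\times\mathbb R^p$ in that block orthogonal to these vectors $(1,u)$. If there are none, take $v_0=0$. Then $|v_0|\le\sqrt p\,\|v'\|/2$, so $\|v'\|\ge1/C$.

If $d_j(y)\ge\eta_j$, all cutoffs equal one at $y$ and have zero gradient there. Moving $\theta$ by $sv$ then changes $G_j(y)$ by $s\gamma w_j\alpha_j\ell_jv'$. Given the coordinates of $\theta$ orthogonal to $v$, condition (19) confines $\langle\theta,v\rangle$ to an interval of length at most
$$\frac{C\ell_{j+1}}{\eta_j\alpha_j\ell_j}\le C\eta_j.$$

Orthonormalize the observed directions in order, and complete them to a basis ending with $v$. Each basis vector depends only on the preceding coordinates of $\theta$. By rotational invariance, applied one coordinate at a time, the coordinates in this basis are again uniform on the unit ball. Their density is bounded, so (19) has probability at most $C\eta_j$. A union over $n\le p+1$ proves the claim.

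It follows that $\sum_j\Pr(\mathcal E_j)/j<\infty$. Almost surely, the levels at which $\mathcal E_j$ occurs therefore have density zero.

*4) Counting queries.* By Fubini's theorem, the costs can be fixed so that the conclusions of parts 2 and 3 hold for almost every $D$ and almost every seed. Call $j$ *good* if $d_j(x_1^*)\ge2\eta_j$ and $\mathcal E_j$ does not occur. Good levels have density one.

Let $j$ be large and good. By (17) and strong monotonicity, the zero of $G_{j-1}$ is within $C\eta_j^2\ell_j<\eta_j\ell_j$ of $x_1^*$. Thus $\widehat Q_j=Q_j(x_1^*)$, and its weight is at least $\eta_j$ because $x_1^*$ is typical. Every point of $Q_{j+1}(x_1^*)$ satisfies (19), by (18) and $\ell_{j+1}\le\eta_j\ell_j$. Hence none of the first $p+1$ queries in $Q_j(x_1^*)$ lies in $Q_{j+1}(x_1^*)$.

The sets $Q_j(x_1^*)\setminus Q_{j+1}(x_1^*)$ are disjoint. A query in $Q_n(x_1^*)$ must therefore be preceded by at least $(1-o(1))(p+1)n$ queries. Given $\varepsilon>0$ and large $k$, choose a good $n$ with
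$$(1+\varepsilon)\frac{k}{p+1}\le n\le(1+2\varepsilon)\frac{k}{p+1}.$$
Then $x_1(k)\notin Q_n(x_1^*)$, so $\|x_1(k)-x_1^*\|\ge2\eta_n\ell_n=n^{-(1+o(1))n/2}$. Letting $\varepsilon\to0$ completes the proof. ■

*Remark 3:* Theorems 1 and 3 also apply to minimizing $h(x)-v^Tx$ over $\mathbb R^p$, for a smooth strongly convex $h$ and almost every $v$. For the upper bound, take $N=1$, $\mathcal X=\mathbb R^p$ and $s_1=\sigma$, and note that (2) is unchanged by linear terms. For the lower bound, take $G=\nabla f_1-v$. If gradients are measured, $2p+2$ becomes $2$ in both theorems: each gradient estimate takes one round, and part 3 is used only for the first query in $\widehat Q_j$.

## V. CONCLUSION

For balance-constrained DRA with smooth strongly convex costs and exact measurements, the optimal error at almost every demand has been shown to be $k^{-(1+o(1))k/(2p+2)}$ whenever $l_1<l_2$. This rate is attained with feasible dispatches only, using the $(p+1)$-point estimator, and the upper bound persists under linear inequalities with generic right-hand sides. Optimality has been proved for the number of measurements. The optimal number of communication steps, and whether a deterministic algorithm attains the same exponent, are not settled here.
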